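# The critical width for nearest prototype classification on edit distance spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when large width makes nearest-prototype classifiers on strings learnable from a sample whose size depends on neither the string length nor the alphabet. The space consists of all strings of one common length, with the Levenshtein distance normalized to diameter 1. The answer changes at the width $\gamma_c=2^{2/3}-1=0.587\ldots$. For $\gamma_c<\gamma<1$, the number of strings that $n$ prototypes can shatter with width $\gamma$, in the worst case over lengths and alphabets, is $n/(\gamma-\gamma_c)$ up to absolute constants. For $\gamma\le\gamma_c$ it is unbounded, even with two prototypes. The same holds for the insertion–deletion distance, with $\gamma_c=2/(3\sqrt3)$. Uniform error bounds of the kind proved by Anthony and Ratsaby need a strictly larger width: for the Levenshtein distance, they can be made independent of length and alphabet when $\gamma\ge4/5$, but not when $\gamma\le3/4$.

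## 1. Introduction

A nearest-prototype classifier stores a few labeled objects and gives each new object the label of the closest one. In Euclidean space, a classifier of this kind that separates the sample by a large margin has an error bound that is independent of the dimension [10]. The rule needs only a distance function, so it is also used for objects with no natural numerical features, such as strings compared by edit distance.

Anthony and Ratsaby [6], who name strings as a motivating example, proved an error bound for such classifiers on any finite distance space. In their bound the margin is replaced by the *width*, the difference between the distances to the nearest prototypes of the two labels. The size of the space does not appear explicitly. It can enter through a quantity computed from the distance matrix, and they observe that whether it does so depends on the space. Ashlagi, Livni, Moran and Waknine [7] later showed that in a metric space of diameter 1, two-prototype classifiers of width at least $2/3$ can be learned from a sample whose size is independent of the space. Below $2/3$ this fails in some metric spaces.

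Here we ask how far the bound of [6] can be improved on strings. For which widths can all dependence on the size of the space be removed, and what is then the best guarantee? For the Hamming distance and two prototypes, every positive width suffices. For the Levenshtein distance, we show that the critical width is neither $0$ nor $2/3$, but $2^{2/3}-1$. Above it we determine the worst-case sample complexity up to absolute constants, including its dependence on the number of prototypes and on the distance to the critical width. All strings in a space have the same length, and the worst case is over lengths and alphabets.

We also show that the form of the bound in [6], which holds simultaneously for all classifiers, has a limitation of its own. There is an interval of widths on which learning is possible from a sample of size independent of the space, yet no bound of that form is independent of the space.

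Both halves of the main proof concern walks of three steps. If many strings each agree with their prototype in a fraction $a$ of their positions, then composing three alignments makes them agree with a prototype of the opposite label in a fraction of about $a^3$. Section 3 proves this with a sharp error term. Section 4 constructs strings that have essentially no other agreements.

## 2. Setup

### 2.1. Edit distance spaces

Write $[k]=\{1,\ldots,k\}$, and let $\mathcal X=\Sigma^\ell$ for a finite alphabet $\Sigma$ with at least two symbols. An *alignment* of $x,x'\in\mathcal X$ is a set $A\subseteq[\ell]^2$ whose pairs are strictly increasing in both coordinates. Let $A^=$ consist of the pairs $(t,t')\in A$ with $x_t=x'_{t'}$. For $\lambda\in\{1,2\}$, define
$$
\operatorname{cost}(A)=|A|-|A^=|+\lambda(\ell-|A|),\qquad d(x,x')=\frac1\ell\min_A\operatorname{cost}(A). \tag{1}
$$
For $\lambda=2$ this is the normalized Levenshtein distance. For $\lambda=1$ it is the normalized insertion–deletion distance $1-\mathrm{LCS}(x,x')/\ell$, where LCS is the length of a longest common subsequence. Both are metrics of diameter 1. We treat them together, putting
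$$
a_0=\begin{cases}3^{-1/2},&\lambda=1,\\ 2^{-1/3},&\lambda=2,\end{cases}
\qquad
\gamma_c=\lambda(a_0-a_0^3)=\begin{cases}2/(3\sqrt3),&\lambda=1,\\ 2^{2/3}-1,&\lambda=2.\end{cases}
$$

### 2.2. Width and shattering

Fix $n\ge2$. A classifier is given by nonempty sets $R_+,R_-\subseteq\mathcal X$ of positive and negative prototypes, with $|R_+|+|R_-|\le n$. It predicts the sign of its signed width function
$$
f(x)=\min_{p\in R_-}d(x,p)-\min_{p\in R_+}d(x,p).
$$
For $\gamma>0$, strings $x_1,\ldots,x_k$ are *$\gamma$-shattered* if for every $y\in\{-1,1\}^k$ some classifier has $y_jf(x_j)>\gamma$ for all $j$. Let $D(n,\gamma)$ be the supremum of such $k$ over all $\ell$ and $\Sigma$.

### 2.3. Learning and error bounds

Let $P$ be a distribution on $\mathcal X\times\{-1,1\}$, and let $P_m$ be the empirical measure of $m$ independent examples. The bound of [6] says that, with probability at least $1-\delta$, every classifier satisfies
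$$
P(Yf(X)\le0)\le P_m(Yf(X)\le\gamma)+\epsilon. \tag{2}
$$
We call such a bound *size-free* if it holds for all $\ell$, $\Sigma$ and $P$, with an $\epsilon=\epsilon(m,n,\gamma,\delta)$ that tends to zero as $m\to\infty$.

Call $P$ *$\gamma$-separable* if some classifier has $Yf(X)>\gamma$ almost surely. The *sample complexity* is the least $m$ for which some learning rule has error at most $\epsilon$, with probability at least $1-\delta$, for every $\gamma$-separable $P$. The rule may output any binary function.

We use two results about classes of partial binary functions. Suppose such a class has VC-dimension $D$.

- If $D\ge2$ and $\epsilon,\delta\le1/100$, its sample complexity in the realizable case is $\Theta((D+\ln(1/\delta))/\epsilon)$ [1, 2].
- On any $M\ge2$ points there is a family of $M^{O(D\log M)}$ total functions that contains an extension of each member of the class [2].

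## 3. Bounding the size of a shattered set

Throughout this section, $\gamma_c<\gamma<1$ and $x_1,\ldots,x_k$ are $\gamma$-shattered. Put $\theta=\gamma/\lambda$ and $\eta=(\gamma-\gamma_c)/\lambda$.

### 3.1. Representing alignments by partial maps

We give each position two sites, adapting Tiskin's reduction of Levenshtein distance to common subsequences (see [8]). Let $\Omega=[\ell]\times\{0,1\}$ carry the probability measure
$$
\mu(t,0)=\frac{\lambda-1}{\lambda\ell},\qquad \mu(t,1)=\frac1{\lambda\ell}.
$$
An alignment $A$ of $x,x'$ induces a partial map of $\Omega$. It sends $(t,0)$ to $(t',0)$ when $(t,t')\in A$, and $(t,1)$ to $(t',1)$ when $(t,t')\in A^=$. Call any restriction of this map a *link* from $x$ to $x'$.

Links are injective, preserve measure, and are closed under inversion and composition. Let $S(x,x')$ be the largest measure of the domain of a link. By (1),
$$
d=\lambda(1-S),\qquad S\ge1-1/\lambda .
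$$

For each $y\in\{-1,1\}^k$, fix a classifier that witnesses the shattering. Choose a prototype $\pi_y(j)$ nearest to $x_j$; its label is $y_j$. Choose a link $\phi_{y,j}$ of largest measure from $x_j$ to $\pi_y(j)$, and let $v_j(y,\omega)$ be the indicator that $\omega$ is in its domain. We usually omit $\omega$, and all integrals are with respect to $\mu$. Every prototype $p$ of this classifier with label $-y_j$ satisfies
$$
1-1/\lambda\le S(x_j,p)<\int v_j(y)-\theta. \tag{3}
$$

Let $a$ be the mean of $\int v_j(y)$ over uniform $j$ and $y$. By (3), $a>\theta+1-1/\lambda$. Hence
$$
a>0.38,\qquad a-a^3\le a_0-a_0^3=\theta-\eta. \tag{4}
$$
Indeed, for $\lambda=1$ the point $a_0$ maximizes $t-t^3$ on $[0,1]$. For $\lambda=2$ we have $a>a_0$, and $t-t^3$ decreases beyond $a_0$.

### 3.2. Counting walks of three steps

To obtain a sharp error term we condition on some randomly chosen labels, as in correlation rounding [14]. For $U\subseteq[k]$, let $v_j^U(y)$ be the average of $v_j(z)$ over all $z$ that agree with $y$ on $U$.

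Fix $0\le r\le k-1$. Choose independently a uniform $r$-subset $T\subseteq[k]$, a uniform $y$, and $\omega\sim\mu$. Then choose $j$ uniformly outside $T$. Define
$$
G=v_j^{T\cup\{j\}}(y,\omega),\qquad V_r=\operatorname{Var}(G).
$$
Thus $\mathbb EG=a$ and $0\le V_r\le1/4$.

Partition $[k]\setminus T$ into at most $n$ *cells* according to the value of $\pi_y$. Let $C$ be the cell of $j$, and choose $i$ uniformly in $C$. Exchanging $i$ and $j$ preserves the joint distribution, and
$$
\Pr(i=j)=\mathbb E\frac1{|C|}\le\frac n{k-r}. \tag{5}
$$
Let $u$ be the indicator that $\phi_{y,j}(\omega)$ is defined and lies in the range of $\phi_{y,i}$. The next estimate is a version of the Blakley–Roy inequality for walks of length three [9], with a variance term.

**Proposition 1.** $\mathbb E[uG]\ge a^3+V_r/6$.

*Proof.* For $\tau\in\Omega$, let $e_C(\tau)$ be the fraction of indices $h\in C$ for which $\tau$ is in the range of $\phi_{y,h}$. Write $v=v_j(y,\omega)$. Put $e=e_C(\phi_{y,j}(\omega))$ if $v=1$, and $e=1$ otherwise. Averaging over $i$ gives $\mathbb E[uG]=\mathbb E[veG]$.

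Links are injective and preserve measure. Therefore, for fixed $T$ and $y$,
$$
\mathbb E_{j,\omega}\frac ve
=\frac1{k-r}\sum_C\sum_{j\in C}\ \sum_{\tau\in\operatorname{range}\phi_{y,j}}\frac{\mu(\tau)}{e_C(\tau)}
=\frac1{k-r}\sum_C|C|\,\mu\{e_C>0\}\le1.
$$
The variable $G$ is the conditional expectation of $v$ given $T,j,\omega$ and the labels on $T\cup\{j\}$. So Cauchy–Schwarz gives
$$
\big(\mathbb EG^{3/2}\big)^2=\big(\mathbb E[vG^{1/2}]\big)^2\le\mathbb E[veG]\,\mathbb E[v/e]\le\mathbb E[uG].
$$
The second derivative of $t^{3/2}$ is at least $3/4$ on $(0,1]$, so $\mathbb EG^{3/2}\ge a^{3/2}+\frac38V_r$. Squaring completes the proof, since $\frac34a^{3/2}>\frac16$ by (4). ∎

### 3.3. Using the width

**Proposition 2.** For $0\le r\le k-2$,
$$
\mathbb E[uG]\le a-\theta+\frac n{k-r}+2\sqrt{n(V_{r+1}-V_r)}.
$$

*Proof.* For $h\notin T$, put
$$
\Delta_{jh}(y)=v_j^{T\cup\{j,h\}}(y)-v_j^{T\cup\{j\}}(y),
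$$
so that $\Delta_{jj}=0$. If $h$ is uniform outside $T\cup\{j\}$, then $(T\cup\{h\},j)$ has the distribution used to define $V_{r+1}$. Orthogonality of martingale increments therefore gives
$$
\mathbb E\sum_{h\notin T}\Delta_{jh}(y)^2=(k-r-1)(V_{r+1}-V_r). \tag{6}
$$

Let $y^i$ denote $y$ with its $i$th sign reversed. Suppose first that $i\ne j$. Since $y_i=y_j$, every $z$ that agrees with $y^i$ on $U=T\cup\{i,j\}$ has $z_i\ne z_j$. The composition
$$
\phi_{z,j}\circ\phi_{y,j}^{-1}\circ\phi_{y,i}
$$
is a link from $x_i$ to $\pi_z(j)$, and its domain has measure $\int u\,v_j(z)$. The prototype $\pi_z(j)$ has label $-z_i$, so (3) gives $\int u\,v_j(z)\le\int v_i(z)-\theta$. Averaging over these $z$,
$$
\int u\,v_j^U(y^i)\le\int v_i^U(y^i)-\theta .
$$
Now $v_j^U(y^i)=G-\Delta_{ji}(y)$ and $v_i^U(y^i)=v_i^{T\cup\{i\}}(y^i)+\Delta_{ij}(y^i)$. Hence
$$
\int uG\le\Big(\int v_i^{T\cup\{i\}}(y^i)-\theta\Big)+\int|\Delta_{ji}(y)|+\int|\Delta_{ij}(y^i)|+\mathbb I\{i=j\}. \tag{7}
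$$
This also holds when $i=j$, because the bracket is nonnegative by (3).

Take expectations in (7). The triple $(T,y^i,i)$ is distributed as $(T,y,j)$, so the bracket has mean $a-\theta$. By Cauchy–Schwarz, (5) and (6),
$$
\mathbb E|\Delta_{ji}(y)|
=\mathbb E\frac1{|C|}\sum_{h\in C}|\Delta_{jh}(y)|
\le\Big(\mathbb E\frac1{|C|}\Big)^{1/2}\Big(\mathbb E\sum_{h\notin T}\Delta_{jh}(y)^2\Big)^{1/2}
\le\sqrt{n(V_{r+1}-V_r)}.
$$
Exchanging $i$ and $j$ gives $\mathbb E|\Delta_{ij}(y^i)|=\mathbb E|\Delta_{ji}(y^j)|$. The same estimate applies to this term, because (6) is unchanged when $y$ is replaced by $y^j$. The last term of (7) is bounded by (5). ∎

### 3.4. Combining the estimates

Propositions 1 and 2, together with (4), give
$$
\eta+\frac{V_r}6\le\frac n{k-r}+2\sqrt{n(V_{r+1}-V_r)}.
$$
Put $t_r=V_r+3\eta$, so that $3\eta\le t_r\le4\le2n$. For every integer $r$ with $0\le r\le k-2n/\eta$, we obtain $t_{r+1}\ge t_r+t_r^2/(144n)$. Consequently
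$$
\frac1{t_r}-\frac1{t_{r+1}}\ge\frac1{144n+t_r}\ge\frac1{146n}.
$$
The left sides sum to at most $1/t_0\le1/(3\eta)$, so there are at most $146n/(3\eta)$ such $r$. Therefore
$$
k\le\frac{2n}\eta+\frac{146n}{3\eta}\le\frac{102\,n}{\gamma-\gamma_c}. \tag{8}
$$

**Remark 1.** For $\lambda=1$ we used only that links are measure-preserving partial injections, closed under inversion and composition. So (8), with $\gamma_c=2/(3\sqrt3)$, holds for every distance $1-S$ defined by such maps. An example is the space of graphs on $\ell$ vertices, where $\ell S$ is the order of a largest common induced subgraph.

## 4. Constructing strings with prescribed distances

Put
$$
\psi(c)=\max\{0,\,1-\lambda(1-c)\}.
$$
We control distances from below through a local alignment score. Regard a common subsequence of $w$ and $w'$ as a strictly increasing list of position pairs $(t_1,t_1'),\ldots,(t_q,t'_q)$ carrying equal symbols. Its *offsets* are $o_h=t'_h-t_h$, and its *score* is
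$$
q-\frac{\lambda-1}2\sum_{h<q}|o_{h+1}-o_h|.
$$
Let $\Lambda(w,w')\ge0$ be the largest score, allowing the empty subsequence. If a subsequence is cut into consecutive parts, its score is at most the sum of their scores.

For an alignment $A$ of strings of length $L$, the offsets along $A^=$ have total variation at most $2(L-|A|)$, the number of unaligned positions. By (1),
$$
1-d(w,w')\le\Lambda(w,w')/L. \tag{9}
$$

### 4.1. Strings from collision probabilities

The first construction makes substitutions useless. When $\lambda=2$, a disagreement then costs both an insertion and a deletion, until the distance reaches 1.

**Proposition 3.** Let $\chi$ be a random function on a finite set $\Gamma$, and let $c(g,g')=\Pr(\chi(g)=\chi(g'))$. For every $\varepsilon>0$ there are strings $(w_g)_{g\in\Gamma}$ of a common length $L$, over some finite alphabet, such that for all $g,g'$,
$$
1-d(w_g,w_{g'})\ge\psi(c(g,g'))-\varepsilon,\qquad \Lambda(w_g,w_{g'})/L\le\psi(c(g,g'))+\varepsilon.
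$$

*Proof.* We may assume that $\chi$ takes values in $[|\Gamma|]$. By continuity of $\psi$, we may also assume that it is uniform on a finite list $\chi_1,\ldots,\chi_Q$. Extend this list periodically, and take an integer $b>|\Gamma|$.

Let $w_g^0$ be empty. To form $w_g^j$, concatenate $b$ copies of $w_g^{j-1}$, tagging every symbol with the number of its copy. After copy number $\chi_j(g)$, insert a run of $b^j$ occurrences of a new symbol, using a different symbol for each value of $\chi_j(g)$. By induction, $w_g^j$ has length $jb^j$. Also, the positions of equal symbols in $w_g^j$ and $w_{g'}^j$ differ by at most
$$
b+\cdots+b^j<b^{j+1}/(b-1). \tag{10}
$$

We take $w_g=w_g^J$, where $J$ is a multiple of $Q$. Fix $g,g'$ and write $c=c(g,g')$. Matching the runs at all levels where $\chi_j(g)=\chi_j(g')$ gives a common subsequence of length $cJb^J$. Thus $d\le\min\{1,\lambda(1-c)\}$, which proves the first inequality.

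For the second, put $s_j=\Lambda(w_g^j,w_{g'}^j)/b^j$. If $\chi_j(g)=\chi_j(g')$, then $s_j\le s_{j-1}+1$. Otherwise the new runs do not match, and there are two cases for a common subsequence.

- It misses one of the $b$ copies. Its score is then at most $b^j(1-1/b)s_{j-1}$.
- It meets every copy. The copies between the two insertion points are displaced by $b^j$, and the others, which include the first and last, are not. By (10), the offset therefore changes by at least $b^j(1-2/(b-1))$ at two boundaries between copies. The score is at most $b^j\big(s_{j-1}+1-\lambda+2/(b-1)\big)$.

Let $\xi_j=1$ if $\chi_j(g)=\chi_j(g')$, and $\xi_j=1-\lambda$ otherwise. Since $(1-1/b)s\le\max\{b,s-1\}$ and $\xi_j\ge-1$, in every case
$$
s_j\le\max\Big\{b,\ s_{j-1}+\xi_j+\frac2{b-1}\Big\}.
$$
The sequence $\xi_j$ has period $Q$ and mean $1-\lambda(1-c)$. Any $h$ consecutive terms therefore sum to at most $h\psi(c)+Q$. It follows that
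$$
\frac{\Lambda(w_g,w_{g'})}L=\frac{s_J}J\le\psi(c)+\frac2{b-1}+\frac{b+Q}J.
$$
Choose $b$ large, and then $J$ large. ∎

### 4.2. Taking maxima by shifting

Now let $\Gamma$ be a finite vector space over $\mathbb F_2$. Call $\Phi:\Gamma\to[0,1]$ *attainable* if, for every $\varepsilon>0$, there are strings $(w_g)_{g\in\Gamma}$ of a common length $L$ such that for all $g,g'$,
$$
1-d(w_g,w_{g'})\ge\Phi(g+g')-\varepsilon,\qquad\Lambda(w_g,w_{g'})/L\le\Phi(g+g')+\varepsilon. \tag{11}
$$
The next step uses the fact that a short shift is cheap in edit distance. Khot and Naor [12] used shifts, and quotients of the cube, to prove non-embeddability results. Andoni, Krauthgamer and Onak [4] applied shifts recursively.

**Proposition 4.** If $\Phi$ is attainable and $Z$ is a subspace of $\Gamma$, then $g\mapsto\max_{z\in Z}\Phi(g+z)$ is attainable.

*Proof.* By induction over a basis of $Z$, it suffices to treat $\Phi'(g)=\max\{\Phi(g),\Phi(g+z)\}$ for a single $z$. Take strings satisfying (11). Let $w'_g$ consist of $B$ blocks, numbered $t=0,\ldots,B-1$. Block $t$ is $w_{g+tz}$, with every symbol tagged by $t\bmod3$.

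Aligning block $t$ of $w'_g$ with block $t$ of $w'_{g'}$ gives $1-d\ge\Phi(g+g')-\varepsilon$. Aligning it with block $t+3$ leaves three blocks of each string unaligned, and gives $1-d\ge\Phi(g+g'+z)-\varepsilon-6/B$.

Conversely, cut any common subsequence into parts according to the pair of blocks $(t,t')$ being matched. The tags force $t\equiv t'\pmod3$. From one part to the next, either both indices increase or one increases by at least 3. So $t+t'$ increases by at least 2, and there are at most $B$ parts. Each has score at most $L(\Phi'(g+g')+\varepsilon)$. The new strings have length $BL$, so taking $B$ large and $\varepsilon$ small proves the claim. ∎

### 4.3. Reducing the alphabet

For $\lambda=1$, the following reduction is due to Bhattacharya, Dey, Goldenberg and Koucký [8]. We include a proof that covers both distances.

**Proposition 5.** Let $0<\varepsilon<1$ and $K=\lceil8^{1/\varepsilon}\rceil$. For every alphabet $\Sigma$ and length $L$, there are an integer $r$ and a map $\Sigma^L\to[K]^{rL}$ that changes every distance by at most $2\varepsilon$.

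*Proof.* Two independent uniform words in $[K]^r$ have a common subsequence of length $\lceil\varepsilon r\rceil$ with probability at most $4^rK^{-\varepsilon r}\le2^{-r}$. For large $r$ we can therefore assign codewords to the symbols of $\Sigma$ so that distinct symbols have codewords with LCS less than $\varepsilon r$. Replace every symbol by its codeword. This does not increase $d$.

Conversely, let $A$ align the encodings of $w$ and $w'$. Let $r\alpha(t,t')$ be the number of its pairs that join block $t$ to block $t'$. The support of $\alpha$ is a chain in the product order, so it has fewer than $2L$ elements. Hence
$$
|A|=r\sum_{t,t'}\alpha(t,t'),\qquad |A^=|\le r\sum_{w_t=w'_{t'}}\alpha(t,t')+2\varepsilon rL.
$$
All row and column sums of $\alpha$ are at most 1. By integrality of the bipartite matching polytope, $\alpha$ is a convex combination of matchings inside its support. Each of these is an alignment of $w$ and $w'$. So (1) gives $\operatorname{cost}(A)\ge rL(d(w,w')-2\varepsilon)$. ∎

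### 4.4. Strings from random graphs

Let $H$ be a random graph, with any distribution, on a finite vertex set $\mathcal V$. For distinct vertices define
$$
c(x,x')=\max_W\Pr(W\subseteq H),
$$
where $W$ ranges over the paths from $x$ to $x'$ in the complete graph on $\mathcal V$. The maximum is taken outside the probability.

**Proposition 6.** For every $\varepsilon>0$ there is an alphabet $\Sigma$, depending only on $\varepsilon$, with the following property. For every such $H$ there are a length $\ell$ and strings $w_x\in\Sigma^\ell$, $x\in\mathcal V$, such that for all $x\ne x'$,
$$
\big|1-d(w_x,w_{x'})-\psi(c(x,x'))\big|\le\varepsilon.
$$

*Proof.* Let $\Gamma$ be the $\mathbb F_2$-space of edge sets of the complete graph, and let $\chi(g)=g\setminus H$. Then $\chi(g)=\chi(g')$ exactly when $g+g'\subseteq H$. By Proposition 3, the function $\Phi(g)=\psi(\Pr(g\subseteq H))$ is attainable. Apply Proposition 4 with $Z$ the cycle space.

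Fix a root, and represent each vertex $x$ by a path $g_x$ from the root to $x$. The coset $g_x+g_{x'}+Z$ consists of the edge sets whose odd-degree vertices are exactly $x$ and $x'$. Every path from $x$ to $x'$ is such a set, and every such set contains a path from $x$ to $x'$. Since $\psi$ is nondecreasing, the maximum of $\Phi$ on the coset is $\psi(c(x,x'))$. Now use (9), (11) and Proposition 5, with $\varepsilon/3$ in place of $\varepsilon$. ∎

From now on we identify vertices with their strings.

## 5. Main result

**Theorem 1.** Let $d$ be the normalized Levenshtein distance, with $\gamma_c=2^{2/3}-1$, or the normalized insertion–deletion distance, with $\gamma_c=2/(3\sqrt3)$. Let $n\ge2$. Let $D(n,\gamma)$ be the supremum, over all lengths $\ell$ and alphabets $\Sigma$, of the size of a subset of $\Sigma^\ell$ that is $\gamma$-shattered using at most $n$ prototypes.

(a) If $\gamma_c<\gamma<1$, then
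$$
\frac n{384(\gamma-\gamma_c)}\le D(n,\gamma)\le\frac{102\,n}{\gamma-\gamma_c}.
$$

(b) If $0<\gamma\le\gamma_c$, then $D(n,\gamma)=\infty$. For $\gamma<\gamma_c$, arbitrarily large sets are $\gamma$-shattered over a single alphabet that depends only on $\gamma$.

*Proof.* The upper bound is (8). For the lower bounds, we show that for every $k\ge4$,
$$
\gamma<\gamma_c+\frac1{48k}\quad\Longrightarrow\quad D(n,\gamma)\ge k\lfloor n/2\rfloor. \tag{12}
$$

Put $a=a_0+1/(48k)$, which lies in $[1/2,4/5]$. Take vertices $x_1,\ldots,x_k$, and a vertex $p_U$ for each $U\subseteq[k]$. Independently for each $U$, choose a random set $K_U\subseteq[k]$. Its size is $\lfloor ak\rfloor$ or $\lceil ak\rceil$, with mean $ak$, and it is uniform given its size. Join $p_U$ to $x_i$ when $i\in U\cap K_U$. Let $H$ be the disjoint union of $\lfloor n/2\rfloor$ copies of this random graph.

Each index belongs to $K_U$ with probability $a$, so $c(x_i,p_U)\ge a$ for $i\in U$. The size of $K_U$ has variance at most $1/4$, and $a(1-a)\ge0.16$. Hence, for $i\ne j$,
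$$
\Pr(i,j\in K_U)\le\frac{a^2k^2+\frac14-ak}{k(k-1)}=a^2-\frac{a(1-a)k-\frac14}{k(k-1)}\le a^2-\frac1{8k}.
$$
If $i\notin U$, any path of positive probability from $x_i$ to $p_U$ begins $x_i,p_{U'},x_j,p_{U''}$, with $j\ne i$ and $U'\ne U''$. By independence,
$$
c(x_i,p_U)\le a\Big(a^2-\frac1{8k}\Big)\le a^3-\frac1{16k}=:a'.
$$
Between different copies, $c=0$.

Apply Proposition 6. Given a labeling, use in each copy the positive prototype $p_U$ and the negative prototype $p_{[k]\setminus U}$, where $U$ indexes the positive points of that copy. Every point is classified correctly, with width at least
$$
\psi(a)-\psi(a')-2\varepsilon=\min\{1-\lambda(1-a),\ \lambda(a-a')\}-2\varepsilon.
$$
The first term of the minimum is at least $\gamma_c+1/(48k)$, because $1-\lambda(1-a_0)\ge\gamma_c$. So is the second: the derivative of $t-t^3$ exceeds $-1$ on $[0,4/5]$, which gives
$$
a-a'\ge a_0-a_0^3-\frac1{48k}+\frac1{16k}.
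$$
Taking $\varepsilon$ small proves (12).

Part (b) follows by letting $k$ grow. When $\gamma<\gamma_c$ we may take $\varepsilon=(\gamma_c-\gamma)/2$ for every $k$, so one alphabet suffices.

For (a), put $k=\lceil1/(48(\gamma-\gamma_c))\rceil-1$. If $k\ge4$, then $k\ge1/(60(\gamma-\gamma_c))$, and (12) gives the result since $\lfloor n/2\rfloor\ge n/3$. Otherwise $\gamma-\gamma_c\ge1/192$. In that case take $n$ distinct constant strings, which are at mutual distance 1. Any $n-1$ of them are shattered: use all $n$ as prototypes, labeling the last so that both labels occur. Thus $D(n,\gamma)\ge n/2\ge n/(384(\gamma-\gamma_c))$. ∎

Regard each classifier as a partial function, undefined where $|f|\le\gamma$. The first result quoted in Section 2.3 then gives the following.

**Corollary 1.** Let $n\ge3$ and $\epsilon,\delta\le1/100$. For either distance and $\gamma_c<\gamma<1$, the sample complexity for $\gamma$-separable distributions, in the worst case over lengths and alphabets, is
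$$
\Theta\left(\frac1\epsilon\Big(\frac n{\gamma-\gamma_c}+\ln\frac1\delta\Big)\right),
$$
with absolute constants. For $0<\gamma\le\gamma_c$ it is infinite.

We now turn to bounds of the form (2).

**Theorem 2.** (a) Let $0<\gamma\le3/4$ for the Levenshtein distance, or $0<\gamma\le0.55$ for the insertion–deletion distance. There is a fixed alphabet such that, for every $m$, there are a length $\ell$ and a distribution $P$ with the following properties.

- $P$ is $\gamma$-separable with two prototypes.
- For every sample of size $m$ from the support of $P$, some two-prototype classifier has $P_m(Yf(X)\le\gamma)=0$ and $P(Yf(X)<0)\ge0.99$.

In particular, no bound of the form (2) is size-free at these widths.

(b) For either distance, every $\gamma\ge4/5$ and $m\ge2$, the bound (2) holds with
$$
\epsilon=O\left(\sqrt{\frac{n\ln^2m+\ln(1/\delta)}m}\right).
$$

*Proof.* (a) Put $k=100m$. Take vertices $x_i$ for $i\in[k]$, and $p_U,q_U$ for $U\subseteq[k]$. The possible edges are $x_ip_U$ and $x_iq_U$ with $i\in U$. With probability $1-\rho$, let $H$ contain all the possible $p$-edges and no $q$-edges. With probability $\rho$, let it contain each possible edge independently with probability $\beta$.

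Choose $(\rho,\beta)=(0.81,0.85)$ when $\lambda=2$, and $(\rho,\beta)=(0.724,0.58)$ when $\lambda=1$. If $i\notin U$, a path from $x_i$ to $p_U$ or $q_U$ needs at least three edges. This gives the following bounds.

| Quantity | General bound | $\lambda=2$ | $\lambda=1$ |
|---|---|---|---|
| $c(x_i,p_U)$, $i\in U$ | $\ge1-\rho+\rho\beta$ | $\ge0.8785$ | $\ge0.6959$ |
| $c(x_i,q_U)$, $i\notin U$ | $\le\rho\beta^3$ | $\le0.4975$ | $\le0.1413$ |
| $c(x_i,q_U)$, $i\in U$ | $\ge\rho\beta$ | $\ge0.6885$ | $\ge0.4199$ |
| $c(x_i,p_U)$, $i\notin U$ | $\le1-\rho+\rho\beta^3$ | $\le0.6875$ | $\le0.4173$ |

Apply Proposition 6 with $\varepsilon=10^{-4}$. Let $f_U$ have positive prototype $p_U$ and negative prototype $q_{[k]\setminus U}$. For $i\in U$, the first two rows give $f_U(x_i)>0.756$ when $\lambda=2$, and $f_U(x_i)>0.554$ when $\lambda=1$. For $i\notin U$, the last two rows give $f_U(x_i)<0$.

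Let $P$ be uniform on the examples $(x_i,1)$. The classifier $f_{[k]}$ shows that $P$ is $\gamma$-separable. Given a sample, let $U$ be the set of indices that occur in it. Then $f_U$ has width greater than $\gamma$ on the sample, and misclassifies at least $k-m=0.99k$ points.

(b) It suffices to treat $\gamma=4/5$. Associate with each classifier the partial function on labeled examples that is $0$ where $yf(x)>4/5$ and $1$ where $yf(x)\le0$.

This class has VC-dimension at most $n$. To see this, suppose that some member is $0$ on $n+1$ examples. Each of them is at distance less than $1/5$ from its nearest prototype, and two share a nearest prototype. These two have the same label and are at distance less than $2/5$. Every $f$ is 2-Lipschitz, so no member can be $0$ on one and $1$ on the other.

By Section 2.3, on a double sample the class has a family of $(2m)^{O(n\log m)}$ total extensions. An extension of the function associated with $f$ lies between $\mathbb I\{yf(x)\le0\}$ and $\mathbb I\{yf(x)\le4/5\}$. For $m\epsilon^2\ge2$, symmetrization [5, Chapter 10] bounds the probability that (2) fails by twice the probability that some extension has averages on the two halves differing by more than $\epsilon/2$. By random swapping and Hoeffding's inequality, this is at most $(2m)^{O(n\log m)}e^{-m\epsilon^2/8}$. Solving for $\epsilon$ gives the result. ∎

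### 5.1. Comparison with other results

The leading term in the bound of Anthony and Ratsaby [6] is $O(\sqrt{n^2w\ln m/m})$, where $w$ is computed from the distance matrix and $\gamma$. Counting classifiers gives the alternative $O(\sqrt{n\ell\ln|\Sigma|/m})$. For the Levenshtein distance, our results show how far the dependence on the space can be removed.

| Width | Size-free learning rule | Size-free bound of the form (2) |
|---|---|---|
| $0<\gamma\le2^{2/3}-1$ | no | no |
| $2^{2/3}-1<\gamma\le3/4$ | yes | no |
| $3/4<\gamma<4/5$ | yes | not determined here |
| $4/5\le\gamma<1$ | yes | yes |

The closest earlier threshold result is that of Ashlagi et al. [7]. They study combinations $\sum_ia_id(\cdot,p_i)$ with $\sum_i|a_i|\le1$, and find the critical margin $1/3$ over all metric spaces of diameter 1. For two prototypes this corresponds to width $2/3$. Their lower bound for balls uses the incidence graph of points and subsets, which is also the skeleton of our random graphs, and their upper bound uses the triangle inequality, as does our Theorem 2(b). Theorem 1 shows that both edit distances have a strictly smaller critical width than general metrics. It also gives the rate of divergence at that width, for every $n$.

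For the normalized Hamming distance, $1-d$ is an inner product of unit vectors. A two-prototype function $f$ is then linear with norm at most $\sqrt2$, so at most $2/\gamma^2$ strings are $\gamma$-shattered. The positive critical width is thus caused by insertions and deletions.

The metric bounds of [11] depend on the doubling dimension, which grows with $\ell$ here. Known lower bounds on the communication complexity and $\ell_1$ distortion of edit distance [3, 12, 13] concern ratios of distances. They do not determine which additive widths can be achieved relative to the diameter.

## 6. Conclusions

For strings of a common length, in the worst case over lengths and alphabets, width removes the dependence of learning on the size of the space exactly when it exceeds a critical value. This value is $2^{2/3}-1$ for the Levenshtein distance and $2/(3\sqrt3)$ for the insertion–deletion distance. Above it, the complexity of $n$ prototypes is of order $n/(\gamma-\gamma_c)$. Bounds that hold uniformly over all classifiers need a strictly larger width.

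The strings in our examples are very long, and the learning rule behind Corollary 1 is not claimed to be efficient or to output a nearest-prototype classifier. For a prescribed small alphabet our upper bounds apply, but the critical width may be smaller. We have not determined it, nor the exact threshold for bounds of the form (2).
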